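# Approximation with random projections when the law is chosen last

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the span $\mathcal G_P$ of $P$ independent copies of a Gaussian process, such as Brownian motions or scrambled wavelets. This space approximates well in $L_2(\mathcal P)$ for each law $\mathcal P$ fixed in advance. We ask what happens when the law is chosen after the features, which amounts to approximation in the uniform norm. For Brownian motions we prove that almost surely, for every $f$ in the Cameron-Martin space,

$$\lim_{P\to\infty}P\,\inf_{g\in\mathcal G_P}\|f-g\|_\infty=\frac{\pi}{\sqrt6}\Big(\int_0^1f'(t)^2dt\Big)^{1/2}.$$

The worst fixed law gives $1/2$ in place of $\pi/\sqrt6$. For Brownian sheets, choosing the law last costs every nonzero target a factor of order at least $\sqrt{\log P}$.

These results follow from a strong law for Gaussian measures on arbitrary separable Banach spaces, with no regularity assumption. The number of features needed to reach accuracy $\varepsilon$ is asymptotic to an effective dimension, which depends on the target only through its kernel norm. We conclude by showing that the constant $\pi/\sqrt6$ is unchanged when the Gaussian weights are replaced by random signs.

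## 1. Problem setting

Let $\psi_1,\psi_2,\dots$ be independent copies of a continuous centred Gaussian process $W$ on $\mathcal X=[0,1]^d$, and let $\mathcal G_P$ be the span of the first $P$. Maillard and Munos (2012) proposed least-squares regression on $\mathcal G_P$. When the inputs have law $\mathcal P$, the approximation error for a target $f$ is

$$e_P^{\mathcal P}(f)\stackrel{\rm def}{=}\inf_{g\in\mathcal G_P}\|f-g\|_{L_2(\mathcal P)}.$$

For targets in the kernel space of $W$, they bound a truncated version of this error at the rate $P^{-1/2}$, whatever $\mathcal P$ is. They attribute this adaptivity to randomisation.

Their argument needs $\mathcal P$ to be independent of the features. This fails when one draw is kept and the inputs come to depend on it, for instance through an earlier predictor. We therefore ask: *how large is the error under the law that is worst for the features actually drawn?* A classical duality turns this into a question about the uniform norm.

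**Lemma 1** *For every $f\in C(\mathcal X)$ and every subspace $\mathcal G\subset C(\mathcal X)$,*
$$\max_{\mathcal P}\inf_{g\in\mathcal G}\|f-g\|_{L_2(\mathcal P)}=\inf_{g\in\mathcal G}\|f-g\|_\infty .$$

**Proof** Call the right side $e$. It dominates the left side. If $e>0$, the Hahn-Banach theorem gives a signed measure $\nu$ of total variation one that annihilates $\mathcal G$ and has $\int f\,d\nu=e$. With $\mathcal P=|\nu|$ we get $e=\int(f-g)\,d\nu\le\|f-g\|_{L_2(\mathcal P)}$ for all $g\in\mathcal G$. ■

Precise answers are known for Hilbert norms. There, random matrix methods express the error through the usual effective dimension, under assumptions on the spectrum (Dereziński et al., 2020; Defilippis et al., 2024). These methods use the fact that best approximation is a linear projection.

For other norms, the results we know of give orders of magnitude over a class of targets. The Monte Carlo method of Kunsch (2017) produces an element of $\mathcal G_P$ with uniform error $O(P^{-1/2})$. Chen et al. (2023) obtain uniform bounds for general random features by duality. The use of random subspaces to bound Kolmogorov widths goes back to Kashin (1977), and the estimates of Pajor and Tomczak-Jaegermann (1986) and Gordon (1988) give upper bounds for a whole ball of targets.

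Here we determine the error of each individual target, with its exact constant, in any norm. To our knowledge this is new even for Brownian motions and $f(t)=t$. We rely on conic integral geometry (Amelunxen et al., 2014; McCoy and Tropp, 2014), which Götze et al. (2019) and Dospolova (2023) have connected with Gaussian processes. Larsen et al. (2022) use the related idea of a random subspace hitting a sublevel set. The main new step is Proposition 7, which shows that the statistical dimension of the relevant cone asymptotically depends only on the kernel norm of the target.

## 2. Preliminaries on Gaussian objects

### 2.1 The kernel space

Let $\mathcal S$ be a real separable Banach space with norm $\|\cdot\|$ and closed unit ball $B$. Let $W$ be a centred Gaussian element of $\mathcal S$ with covariance operator $K:\mathcal S'\to\mathcal S$. We write $\mathcal K$ for its kernel (Cameron-Martin) space, $|\cdot|$ for the norm of $\mathcal K$ and $B_{\mathcal K}$ for its closed unit ball. We set $|x|=\infty$ outside $\mathcal K$. We assume that $\mathcal K$ is infinite dimensional and dense in $\mathcal S$. Density can always be arranged by shrinking $\mathcal S$.

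We use the following standard facts (Lifshits, 1995). The ball $B_{\mathcal K}$ is compact in $\mathcal S$, $\mathbb E\|W\|^2<\infty$, and $W\notin\mathcal K$ almost surely. If $\Phi$ is continuous and $|\Phi(x+h)-\Phi(x)|\le|h|$ for all $x\in\mathcal S$ and $h\in\mathcal K$, then

$$\operatorname{Var}\Phi(W)\le1,\qquad\mathbb P\big(\Phi(W)\le\mathbb E\Phi(W)-u\big)\le e^{-u^2/2}\quad(u\ge0).\tag{1}$$

### 2.2 An effective dimension for any norm

**Definition 2** *For $x\in\mathcal S$ and $r,\varepsilon>0$, let*

$$[x]_r^2=\inf_{h\in\mathcal K}\big\{|h|^2+r^{-2}\|x-h\|^2\big\},\qquad I_\varepsilon(x)=\inf\{|h|:\|x-h\|\le\varepsilon\}.$$

*The effective dimension at scale $r$ is $\mathcal D(r)=\mathbb E[W]_r^2$.*

The function $[\cdot]_r$ is a norm, bounded by $|\cdot|$ and by $\|\cdot\|/r$. By compactness of $B_{\mathcal K}$, both $[x]_r$ and $I_\varepsilon(x)$ increase to $|x|$ as $r$ and $\varepsilon$ decrease to $0$.

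As a function of $r^{-2}$, $\mathcal D$ is concave and tends to $0$ at the origin. It is unbounded because $W\notin\mathcal K$. Hence $r\mapsto\mathcal D(r)$ is a decreasing bijection of $(0,\infty)$, and for real $P>0$ we can define $r_P$ by

$$\mathcal D(r_P)=P.$$

Concavity also shows that $P\mapsto r_P^{-2}$ is convex and that

$$\mathcal D(r/c)\le c^2\mathcal D(r),\qquad c\,r_{c^2P}\le r_P\qquad(c\ge1).\tag{2}$$

**Example** If $\mathcal S$ is a Hilbert space and $K$ has eigenvalues $\lambda_k$, minimising in each coordinate gives the usual effective dimension,

$$\mathcal D(r)=\sum_k\frac{\lambda_k}{\lambda_k+r^2}.\tag{3}$$

## 3. Approximation with random subspaces

In this section $\mathcal S$ and $W$ are as in Section 2.1, and $\mathcal G_P$ is spanned by the first $P$ terms of a sequence of independent copies of $W$. We state the general results and then the three propositions on which they rest. We write

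$$e_P(f)=\inf_{g\in\mathcal G_P}\|f-g\|,\qquad P_\varepsilon(f)=\min\{P:e_P(f)\le\varepsilon\},\qquad R_P=\sup_{|f|\le1}e_P(f).$$

### 3.1 The number of features needed

**Theorem 3 (Strong law)** *Almost surely, the following statements hold simultaneously for all $f\in\mathcal K\setminus\{0\}$.*

*(i) For every $\gamma>1$ and all large $P$, we have $|f|\,r_{\gamma P}<e_P(f)\le|f|\,r_{P/\gamma}$.*

*(ii) $P_\varepsilon(f)/\mathcal D(\varepsilon/|f|)\to1$ as $\varepsilon\to0$.*

*(iii) If $r_P=O(r_{2P})$, then $e_P(f)/r_P\to|f|$.*

The proof is in Appendix B. The theorem shows that smoothness beyond membership of $\mathcal K$ improves neither the rate nor the constant. It has the following counterpart at fixed accuracy.

**Theorem 4** *Let $f\in\mathcal S$ and $0<\varepsilon<\|f\|$. Then $\delta=\mathbb EP_\varepsilon(f)-\frac12$ is finite and*

$$\sqrt{\mathcal D\big(\varepsilon/I_\varepsilon(f)\big)}-1\le\sqrt\delta\le\sqrt{\mathcal D\big(\varepsilon/|f|\big)},$$

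*where the upper bound is for $f\in\mathcal K$. Moreover, $P_\varepsilon(f)$ satisfies the tail bound (4) below.*

This is the case $U=\varepsilon B$ of Propositions 6 and 7. It also determines the error for targets outside $\mathcal K$, in terms of Peetre's functional $J(f,r)=\inf_{h\in\mathcal K}\{\|f-h\|+r|h|\}$.

**Corollary 5** *For each $f\in\mathcal S$, almost surely, for all large $P$,*

$$\tfrac12J(f,r_{2P})\le e_P(f)\le J(f,r_{P/3}).$$

The proof is in Appendix B. Since $J(f,r)/r\ge[f]_r$, statement (iii) extends to each fixed $f\notin\mathcal K$, with limit $+\infty$. The null set must then depend on $f$, as the choice $f=\psi_1$ shows.

If $r_P\asymp P^{-\alpha}$ and $0<\theta<1$, the targets with almost sure error $O(P^{-\alpha\theta})$ are therefore exactly those of the real interpolation space $(\mathcal S,\mathcal K)_{\theta,\infty}$.

### 3.2 Hitting a convex set

Let $U$ be the closed unit ball of a norm equivalent to $\|\cdot\|$, and let $f\notin U$. Define

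$$T=\min\{P:\mathcal G_P\cap(f+U)\neq\emptyset\},$$

$$\Delta(x)=\inf\{|h|:x+tf-h\in tU\text{ for some }t\ge0\},\qquad\delta=\mathbb E\Delta(W)^2.$$

The function $\Delta$ is sublinear and at most $|\cdot|$. Choose $f_1\in\mathcal K$ with $\|f-f_1\|_U\le1/2$. Taking $t=2\|x\|_U$ and $h=tf_1$ gives $\Delta(x)\le2|f_1|\,\|x\|_U$. Thus $\Delta$ is continuous, (1) applies to it, and $\delta<\infty$.

**Proposition 6** *We have $\mathbb ET=\delta+\frac12$ and, for $u>0$,*

$$\mathbb P(|T-\delta|>u)\le4\exp\Big(-\frac{u^2/4}{\delta+u/3}\Big).\tag{4}$$

In finite dimension this follows directly from the conic Crofton formula. Appendix A gives the derivation and the passage to the limit. In particular, for each $\gamma>1$ there is $c_\gamma>0$ such that

$$\mathbb P(T>P)\le4e^{-c_\gamma P}\ \text{ if }\delta\le P/\gamma,\qquad\mathbb P(T\le P)\le4e^{-c_\gamma P}\ \text{ if }\delta\ge\gamma P.\tag{5}$$

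### 3.3 Removing the dependence on the target

We estimate $\delta$ by treating $W$ and $-W$ together. The parameter $\eta$ will let us handle a whole neighbourhood of targets at once.

**Proposition 7** *Let $a=I_\varepsilon(f)$, $0\le\eta<a$ and $U=\varepsilon B+\eta B_{\mathcal K}$, so that $f\notin U$. Then*

$$\sqrt\delta+1\ge\frac{a-\eta}{a+\eta}\sqrt{\mathcal D(\varepsilon/a)}.$$

*If $f\in\mathcal K$, then also $\delta\le\mathcal D(\varepsilon/|f|)$.*

**Proof** For the upper bound, take $x\in\mathcal S$, $h\in\mathcal K$ and $t=\|x-h\|/\varepsilon$. Then $\Delta(\pm x)\le|tf\pm h|$, so the parallelogram identity gives

$$\tfrac12\big(\Delta(x)^2+\Delta(-x)^2\big)\le|h|^2+\varepsilon^{-2}|f|^2\|x-h\|^2.$$

Minimise over $h$, put $x=W$ and take expectations.

For the lower bound, let $(t_\pm,h_\pm)$ be admissible in the definition of $\Delta(\pm x)$. Put $M=\max(|h_+|,|h_-|)$ and $\tau=t_++t_-$. We claim that

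$$[x]_{\varepsilon/a}\le\frac{a+\eta}{a-\eta}\,M.\tag{6}$$

If $\tau=0$, then $x=h_+$ and this is clear. Otherwise write

$$x+t_+f=k_++t_+\varepsilon b_+,\qquad-x+t_-f=k_-+t_-\varepsilon b_-,$$

with $b_\pm\in B$ and $|k_\pm-h_\pm|\le\eta t_\pm$. Adding the two equations shows that $(k_++k_-)/\tau$ is within $\varepsilon$ of $f$. Hence

$$a\tau\le|k_++k_-|\le2M+\eta\tau.$$

It follows that $\tau\le2M/(a-\eta)$, and so $|k_\pm|\le M(a+\eta)/(a-\eta)$.

Next we eliminate $f$. With $\theta=t_-/\tau$,

$$x=\theta k_+-(1-\theta)k_-+\theta(1-\theta)\tau\varepsilon(b_+-b_-).$$

Using $4\theta(1-\theta)\le1$ and $a\tau\le|k_++k_-|$, we obtain

$$\begin{aligned}[x]_{\varepsilon/a}^2&\le|\theta k_+-(1-\theta)k_-|^2+4\theta^2(1-\theta)^2a^2\tau^2\\&\le|\theta k_+-(1-\theta)k_-|^2+\theta(1-\theta)|k_++k_-|^2\\&=\theta|k_+|^2+(1-\theta)|k_-|^2.\end{aligned}$$

This proves (6). Taking infima, we may replace $M$ by $\max(\Delta(x),\Delta(-x))$. At $x=W$ this maximum equals

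$$\tfrac12\big(\Delta(W)+\Delta(-W)\big)+\tfrac12\big|\Delta(W)-\Delta(-W)\big|.$$

The first term has $L_2$ norm at most $\sqrt\delta$. The second has $L_2$ norm at most $1$ by (1), because the difference is centred. ■

### 3.4 The whole unit ball

The last ingredient is the escape theorem of Gordon (1988), expressed through $\mathcal D$. Its derivation is in Appendix A.

**Proposition 8** *Let $r,c,u>0$. If $\sqrt{P-1}\ge\sqrt{(1+c^2)\mathcal D(r)}+u$, then $\mathbb P(R_P>r/c)\le e^{-u^2/2}$.*

By the Borel-Cantelli lemma, whenever $\gamma>1+c^2$ we have almost surely

$$R_P\le c^{-1}r_{P/\gamma}\quad\text{for all large }P.\tag{7}$$

## 4. Application to particular function spaces

In Sections 4.1 and 4.2, $\mathcal S$ is the closure of $\mathcal K$ in the uniform norm. By Lemma 1, $e_P(f)$ is then the error under the worst law. Constants $c,C$ may depend on the family of features.

### 4.1 Brownian motions and sheets

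For Brownian motion on $[0,1]$, $\mathcal K$ consists of the absolutely continuous $f$ with $f(0)=0$ and $|f|=\|f'\|_{L_2}<\infty$.

**Theorem 9** *For Brownian motions, almost surely,*

$$\lim_{P\to\infty}P\,e_P(f)=\frac\pi{\sqrt6}\,\|f'\|_{L_2}\ \text{ for all }f\in\mathcal K,\qquad\limsup_{P\to\infty}PR_P\le\frac{2\pi}{\sqrt6}.$$

*For each $f\in\mathcal S\setminus\mathcal K$, almost surely $P\,e_P(f)\to\infty$.*

**Proof** The quantity $I_\varepsilon(W)^2$ is the energy of the taut string in a tube of radius $\varepsilon$ around $W$. Lifshits and Setterqvist (2014, Theorem 1.1) proved that $\varepsilon I_\varepsilon(W)$ converges in $L_2$ to a constant $\mathcal C$ as $\varepsilon\to0$. Lifshits and Podchishchailov (2024) showed that $\mathcal C=\pi/\sqrt{24}$.

Put $X_r(s)=rI_{s\sqrt r}(W)^2$. This is nonincreasing in $s$, and it converges in $L_1$ to $\mathcal C^2/s^2$ as $r\to0$. By Definition 2,

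$$r[W]_r^2=\inf_{s>0}\{X_r(s)+s^2\}.$$

The choice $s^2=\mathcal C$ gives $\limsup_{r\to0}r\mathcal D(r)\le2\mathcal C$.

Conversely, let $s_j=2j/n$ for $0\le j\le n$. By monotonicity,

$$r[W]_r^2\ge\min\Big\{4,\ \min_{1\le j\le n}\big(X_r(s_j)+s_{j-1}^2\big)\Big\}.$$

Since $s_j^2-s_{j-1}^2\le8/n$, the right side converges in $L_1$ to a constant that is at least $2\mathcal C-8/n$. Letting $n\to\infty$ gives $r\mathcal D(r)\to2\mathcal C=\pi/\sqrt6$, that is, $Pr_P\to\pi/\sqrt6$. Now apply Theorem 3, (7) with $c=1$, and Corollary 5. ■

We do not determine the constant for $R_P$. The theorem places its limit points within a factor $2$.

For the Brownian sheet, $|f|=\|\partial_1\cdots\partial_df\|_{L_2}$.

**Theorem 10** *For Brownian sheets in dimension $d\ge2$, we have $r_P\asymp P^{-1}(\log P)^{d-1/2}$. Almost surely $R_P\asymp r_P$, and $e_P(f)/r_P\to|f|$ for all $f\in\mathcal K$.*

**Proof** Dunker et al. (1999) proved that, for small $\varepsilon$,

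$$\varphi(\varepsilon)\stackrel{\rm def}{=}-\log\mathbb P(\|W\|_\infty\le\varepsilon)\le C\varepsilon^{-2}\log^{2d-1}(1/\varepsilon).$$

Since $[W]_r\le\varepsilon/r$ with probability at least $e^{-\varphi(\varepsilon)}$, (1) gives

$$\sqrt{\mathcal D(r)}\le\varepsilon/r+\sqrt{2\varphi(\varepsilon)}+1.$$

Taking $\varepsilon^2=r\log^{d-1/2}(1/r)$ yields $\mathcal D(r)\le Cr^{-1}\log^{d-1/2}(1/r)$, which is the upper bound on $r_P$.

Bilyk et al. (2026, Theorem 1.2) proved that every $P$-dimensional space $\mathcal G\subset C(\mathcal X)$ satisfies

$$\sup_{|f|\le1}\inf_{g\in\mathcal G}\|f-g\|_\infty\ge cP^{-1}(\log P)^{d-1/2}.\tag{8}$$

By (7), $R_P\le r_{P/3}$ eventually. This gives the lower bound on $r_P$ and the order of $R_P$. Theorem 3(iii) concludes. ■

### 4.2 Scrambled wavelets

Let $s>d/2$. Suppose that $\mathcal K$ has an orthonormal basis $(\phi_i)$ divided into levels $j\ge0$, where level $j$ has at most $C2^{jd}$ elements and

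$$\Big\|\sum_{i\in\text{level }j}c_i\phi_i\Big\|_\infty\le C2^{-j(s-d/2)}\max_i|c_i|.$$

**Lemma 11** *Let $\xi_i$ be random variables with $\mathbb P(|\xi_i|>t)\le2e^{-t^2/2}$ for all $t>0$. For $j_0\ge0$, $\ell\ge1$ and $r>0$,*

$$\mathbb E\Big[\sum_{\text{levels}\ \ge j_0}\xi_i\phi_i\Big]_r^2\le C2^{j_0d}\Big(e^{-\ell^2/4}+\frac{\ell^2}{(r2^{j_0s})^2}\Big).$$

**Proof** Let $h$ collect, for each $k\ge0$, the terms of level $j_0+k$ with $|\xi_i|>\ell+k$. Then

$$\mathbb E|h|^2\le C\sum_k2^{(j_0+k)d}e^{-(\ell+k)^2/4}\le C2^{j_0d}e^{-\ell^2/4}.$$

The sum of the other terms has uniform norm at most $C\sum_k(\ell+k)2^{-(j_0+k)(s-d/2)}\le C\ell2^{-j_0(s-d/2)}$. ■

Now take a compactly supported, boundary-adapted orthonormal wavelet basis of $L_2([0,1]^d)$, regular enough to characterise $H^s$. Let $\phi_i$ be these wavelets, multiplied by $2^{-js}$ at level $j$. The scrambled wavelet is $W=\sum_i\xi_i\phi_i$ with independent standard Gaussian $\xi_i$. Its kernel space is $H^s$ with an equivalent norm, and the assumption above holds.

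**Theorem 12** *For scrambled wavelets, $r_P\asymp P^{-s/d}$. Almost surely $R_P\asymp r_P$, and $e_P(f)/r_P\to|f|$ for all $f\in H^s$.*

**Proof** Choose $j_0$ with $2^{-j_0s}\asymp r$. The levels below $j_0$ have expected squared kernel norm $O(2^{j_0d})$. Lemma 11 with $\ell=1$ handles the rest, so $\mathcal D(r)\le Cr^{-d/s}$.

The uniform norm dominates the $L_2$ norm, so (3) gives $\mathcal D(r)\ge cr^{-d/s}$. Apply Theorem 3 and (7). ■

### 4.3 The cost of choosing the law last

We now compare these results with the case of a fixed law.

**Proposition 13** *Fix a law $\mathcal P$. Almost surely the following hold.*

*(a) For Brownian motions, $\limsup_PP\,e_P^{\mathcal P}(f)\le|f|/2$ for all $f\in\mathcal K$. If $\mathcal P$ has full support and its absolutely continuous part has density $p$, then $P\,e_P^{\mathcal P}(f)\to\frac12|f|\int_0^1\sqrt p$.*

*(b) For Brownian sheets, $\sup_{|f|\le1}e_P^{\mathcal P}(f)\le C_dP^{-1}(\log P)^{d-1}$ for all large $P$.*

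**Proof** Mixing $\mathcal P$ with an arbitrarily small proportion of the uniform law reduces both bounds to the case of full support. The kernel space of $W$ in $L_2(\mathcal P)$ is then still $\mathcal K$, and Section 3 applies with this norm.

(a) By Krein's formula for strings (Kac and Krein, 1974), the eigenvalues of the kernel $\min(s,t)$ on $L_2(\mathcal P)$ satisfy $k\sqrt{\lambda_k}\to\pi^{-1}\int\sqrt p$. So (3) gives $r\mathcal D(r)\to\frac12\int\sqrt p\le\frac12$. Apply Theorem 3(i).

(b) Expand $W$ in tensor products of hat functions. There are $O(2^kk^{d-1})$ of them with total level at most $k$. The squares of the others sum to $O(2^{-k}k^{d-1})$ at every point. Hence $\mathcal D(r)\le Ck^{d-1}(2^k+r^{-2}2^{-k})$. Take $2^k\asymp1/r$ and use (7). ■

For Brownian motions, choosing the law last thus multiplies the error under the worst fixed law by $2\pi/\sqrt6\approx2.565$, for every nonzero target in $\mathcal K$.

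For Sobolev spaces, almost every draw of the scrambled wavelets attains the optimal order $P^{-s/d}$ for all targets and all laws at once. Once frozen, such a draw is a deterministic sequence of spaces that adapts to every law.

For Brownian sheets the advantage of randomisation is unbounded. By (8) and Lemma 1, every deterministic space of continuous functions loses a factor $\sqrt{\log P}$ against bound (b), for some law and some target. Theorem 10 shows that a frozen draw incurs this loss on every nonzero target in $\mathcal K$, even on $f(x)=x_1\cdots x_d$.

## 5. Implementation with random signs

Let $\phi_1(t)=t$, and let $\phi_2,\phi_3,\dots$ be the hat functions obtained by integrating the Haar wavelets, ordered by level. They form an orthonormal basis of the kernel space of Brownian motion. Lemma 11 applies to them with $d=s=1$. The Gaussian weights can be replaced by single bits without changing the constant.

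**Theorem 14** *Let $\psi_p=\sum_iA_{p,i}\phi_i$, where the $A_{p,i}$ are independent uniform signs, and let $e_P$ be the uniform distance to the span of $\psi_1,\dots,\psi_P$. For every $f\in\mathcal K$,*

$$P\,e_P(f)\to\frac\pi{\sqrt6}\,\|f'\|_{L_2}\quad\text{in probability.}$$

The proof is in Appendix C. The universality theorem of Oymak and Tropp (2018) covers a number of coefficients proportional to $P$. We split the remaining scales into a part of small uniform norm and a part of small kernel norm, and approximate the second part again.

## Appendix A. Reduction to finite dimension

Choose $\nu_j\in\mathcal S'$ with $\|x\|_U=\sup_j|\nu_j(x)|$, and put $\|x\|_{(n)}=\max_{j\le n}|\nu_j(x)|$.

Since $\mathcal K$ is dense, $K$ is injective. So the span of $\nu_1,\dots,\nu_n$ has a basis $(\mu_i)$ such that the $K\mu_i$ are orthonormal in $\mathcal K$. Let $V$ be the span of the $K\mu_i$, and let $\Pi x=\sum_i\mu_i(x)K\mu_i$. Then:

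- $\Pi$ extends the orthogonal projection of $\mathcal K$ onto $V$;
- $\Pi W$ is a standard Gaussian vector of $V$;
- $\|\Pi x\|_{(n)}=\|x\|_{(n)}$, and $\|\cdot\|_{(n)}$ is a norm on $V$.

By Dini's theorem, $\|\cdot\|_{(n)}$ converges uniformly to $\|\cdot\|_U$ on the unit sphere of the finite-dimensional space $\mathcal G_P+\mathbb Rf$. Consequently,

$$\inf_{g\in\mathcal G_P}\|f-g\|_{(n)}\ \uparrow\ \min_{g\in\mathcal G_P}\|f-g\|_U.\tag{9}$$

### A.1 Proof of Proposition 6

Define $T_n,\Delta_n,\delta_n$ like $T,\Delta,\delta$, with $\|\cdot\|_{(n)}$ in place of $\|\cdot\|_U$. Thus the constraint in $\Delta_n$ is $\|x+tf-h\|_{(n)}\le t$.

Take $n$ so large that $\|f\|_{(n)}>1$. Let $\Gamma$ be the cone generated by $\{v\in V:\|v-\Pi f\|_{(n)}\le1\}$. It is closed, convex and not a subspace. We have $\Delta_n(x)=\operatorname{dist}(-\Pi x,\Gamma)$ for the Euclidean distance. Also, $T_n\le P$ exactly when the uniformly distributed subspace $\Pi\mathcal G_P$ meets $\Gamma\setminus\{0\}$.

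Let $Z$ be the integer random variable whose distribution is given by the conic intrinsic volumes of the polar cone $\Gamma^\circ$. The formula for the statistical dimension, the Gauss-Bonnet formula and the Crofton formula (Amelunxen et al., 2014, Section 5) state that

$$\mathbb EZ=\delta_n,\qquad\mathbb P(Z\text{ odd})=\tfrac12,\qquad\mathbb P(T_n>P)=2\,\mathbb P\big(Z-P\in\{1,3,5,\dots\}\big).$$

Summing over $P\ge0$ gives $\mathbb ET_n=2\,\mathbb E\lceil Z/2\rceil=\delta_n+\frac12$. The same identities give

$$\mathbb P(T_n>P)\le2\,\mathbb P(Z>P),\qquad\mathbb P(T_n\le P)\le2\,\mathbb P(Z<P).$$

McCoy and Tropp (2014, Section 4) prove that

$$\mathbb P(|Z-\delta_n|\ge u)\le2\exp\Big(-\frac{u^2/4}{\delta_n+u/3}\Big).$$

Hence (4) holds for $T_n$ and $\delta_n$.

By (9), $T_n\uparrow T$. We claim that also $\Delta_n\uparrow\Delta$. The sequence is nondecreasing and bounded by $\Delta$. If $\sup_n\Delta_n(x)<M$, choose $h_n$ and $t_n$ with $|h_n|\le M$ and $\|x+t_nf-h_n\|_{(n)}\le t_n$. Then

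$$t_n\big(\|f\|_{(n)}-1\big)\le\|x-h_n\|_U,$$

so $(t_n)$ is bounded. By compactness of $B_{\mathcal K}$, a subsequence of $(t_n,h_n)$ converges in $\mathbb R\times\mathcal S$ to some $(t,h)$. This limit satisfies $|h|\le M$ and $\|x+tf-h\|_U\le t$, so $\Delta(x)\le M$.

Monotone convergence now gives $\delta_n\to\delta$ and $\mathbb ET=\delta+\frac12$. Fatou's lemma gives (4). ■

### A.2 Proof of Proposition 8

Take $U=B$. By (9), the event $\{R_P>r/c\}$ is the increasing union of the same events for the seminorms $\|\cdot\|_{(n)}$. On the $n$-th event, duality in $V$ gives a vector orthogonal to $\Pi\mathcal G_P$ in the set

$$\Omega=\big\{v\in V:|v|=1,\ \langle v,y\rangle\le(c/r)\|y\|_{(n)}\text{ for all }y\in V\big\}.$$

For $v\in\Omega$ and $h\in\mathcal K$, we have $\langle v,\Pi W\rangle\le|h|+(c/r)\|W-h\|$. By the Cauchy-Schwarz inequality, the Gaussian width of $\Omega$ satisfies

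$$w(\Omega)=\mathbb E\sup_{v\in\Omega}\langle v,\Pi W\rangle\le\sqrt{(1+c^2)\mathcal D(r)}.\tag{10}$$

Gordon's theorem, with Gaussian concentration, says that the kernel of a standard Gaussian matrix with $P$ rows meets $\Omega$ with probability at most $e^{-u^2/2}$ when $\sqrt{P-1}\ge w(\Omega)+u$. ■

## Appendix B. Almost sure statements

### B.1 Proof of Theorem 3

Fix a unit vector $f_0\in\mathcal K$ and $c\in(0,1)$. We bound $e_P(f)$ for all $f$ with $|f-f_0|\le c^2$.

**Upper bound.** Put $Q=P/(1+2c^2)$. By Theorem 4 with $\varepsilon=r_Q$, (5) and the Borel-Cantelli lemma, almost surely $e_P(f_0)\le r_Q$ for large $P$. By (7), also $R_P\le r_Q/c$ for large $P$. Using (2),

$$e_P(f)\le e_P(f_0)+c^2R_P\le(1+c)\,r_Q\le r_{Q/(1+c)^2}.$$

**Lower bound.** Put $\gamma_c=(1+c)\big(\frac{1+c^2}{1-c^2}\big)^2$. Apply Proposition 7 to $f_0$ with $\varepsilon=r_{\gamma_cP}$ and $\eta=c^2$. As $P\to\infty$, $a=I_\varepsilon(f_0)$ increases to $1$, and (2) gives $\mathcal D(\varepsilon/a)\ge a^2\gamma_cP$. Thus $\liminf\delta/P\ge1+c$.

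By (5) and the Borel-Cantelli lemma, almost surely $\mathcal G_P$ misses $f_0+\varepsilon B+c^2B_{\mathcal K}$ for large $P$. This set contains $f+\varepsilon B$, so $e_P(f)>r_{\gamma_cP}$.

**Conclusion.** Intersect these almost sure events over rational $c$ and over a countable dense set of unit vectors $f_0$. Both $\gamma_c$ and $(1+2c^2)(1+c)^2$ tend to $1$ as $c\to0$. So (i) holds for all unit vectors, and by homogeneity for all $f\ne0$.

For (ii), take $|f|=1$ and $P=P_\varepsilon(f)$, which tends to infinity by (i). For small $\varepsilon$,

$$r_{\gamma P}<e_P(f)\le\varepsilon<e_{P-1}(f)\le r_{(P-1)/\gamma}.$$

Hence $(P-1)/\gamma<\mathcal D(\varepsilon)<\gamma P$, and $\gamma>1$ is arbitrary.

For (iii), suppose that $r_P\le Cr_{2P}$ for large $P$. Convexity of $P\mapsto r_P^{-2}$ gives, for $1<\gamma\le2$,

$$1\le(r_P/r_{\gamma P})^2\le1+(\gamma-1)(C^2-1).$$

Combine this with (i) and let $\gamma\to1$. ■

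### B.2 Proof of Corollary 5

For $h\in\mathcal K$ we have $e_P(f)\le\|f-h\|+R_P|h|$. By (7), $R_P\le r_{P/3}$ eventually, which gives the upper bound.

For the lower bound, assume $f\ne0$ and put $r=r_{2P}$ and $\varepsilon=J(f,r)/2\in(0,\|f\|)$. Then $2\varepsilon\le\varepsilon+rI_\varepsilon(f)$, so $\varepsilon/I_\varepsilon(f)\le r$. Theorem 4 gives $\sqrt\delta\ge\sqrt{2P}-1$. By (5), the probabilities of the events $\{e_P(f)\le\varepsilon\}$ are summable in $P$. ■

## Appendix C. Proof of Theorem 14

Assume $|f|=1$ and write $\kappa=\pi/\sqrt6$. The symbols $W$ and $\mathcal D$ still refer to Brownian motion. Fix $b>0$ and a large $M$. Put $\varepsilon=b/P$, and let $F$ be the power of two in $[MP,2MP)$. Constants $C$ may depend on $b$ but not on $M$, and $o(1)$ refers to $P\to\infty$.

Let $V\simeq\mathbb R^F$ be the span of $\phi_1,\dots,\phi_F$. Let $\Pi$ be linear interpolation on the grid of mesh $1/F$. It projects onto $V$ and contracts both $|\cdot|$ and $\|\cdot\|_\infty$. For coefficients $\xi_i$ as in Lemma 11, the choice $\ell^2=8\log M$ gives

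$$\mathbb E\Big[\sum_{i>F}\xi_i\phi_i\Big]_\varepsilon^2\le\omega_M^2P,\qquad\omega_M^2=C\frac{\log M}M.\tag{11}$$

### C.1 Approximation on the grid

Let $\Gamma$ be the cone generated by $\{v\in V:\|v-\Pi f\|_\infty\le\varepsilon\}$. Let $\delta_F=\mathbb E\operatorname{dist}(\Pi W,\Gamma)^2$, the statistical dimension of $\Gamma^\circ$.

The proof of Proposition 7 applies unchanged in $V$. For elements of $V$, the quantities $[\cdot]_r$ and $I_\varepsilon$ are the same whether computed in $V$ or in $\mathcal S$, because $\Pi$ is a contraction. We have

$$1\ge|\Pi f|\ge I_\varepsilon(\Pi f)\ge I_\varepsilon(f)-|f-\Pi f|\to1.$$

Moreover, $[W]_\varepsilon-[W-\Pi W]_\varepsilon\le[\Pi W]_\varepsilon\le[W]_\varepsilon$ and $\mathcal D(\varepsilon)\sim\kappa P/b$. With (2) and (11), this yields

$$\sqrt{\kappa/b}-\omega_M-o(1)\le\sqrt{\delta_F/P}\le\sqrt{\kappa/b}+o(1).\tag{12}$$

For large fixed $M$, the ratio $\delta_F/F$ thus stays bounded away from zero.

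Let $A$ be the $P\times F$ matrix of signs. Under this proportionality condition, Theorem I of Oymak and Tropp (2018) states the following for each fixed $\eta\in(0,1)$. With probability tending to one, $\ker A$ meets $\Gamma^\circ\setminus\{0\}$ if $P\le(1-\eta)\delta_F$, and misses it if $P\ge(1+\eta)\delta_F$.

Let $\|\cdot\|_*$ be the norm on $V$ dual to $\|\cdot\|_\infty$. Then $\Gamma^\circ=\{y:\langle y,\Pi f\rangle+\varepsilon\|y\|_*\le0\}$. By duality, $\ker A$ meets $\Gamma^\circ\setminus\{0\}$ exactly when $\inf_{g\in\mathcal G_P}\|\Pi(f-g)\|_\infty\ge\varepsilon$.

If $b<\kappa$ and $M$ is large, (12) therefore gives $e_P(f)\ge b/P$ with probability tending to one. This is the lower bound of the theorem.

If $b>\kappa$, then with probability tending to one there is $g=\sum_p\beta_p\psi_p$ with $\|\Pi(f-g)\|_\infty\le\varepsilon$. We take the $\beta$ of least Euclidean norm, which depends only on $A$.

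### C.2 The finer scales

Let $b>\kappa$. We first bound $\beta$. Let $F_0$ be the power of two in $[C_0P,2C_0P)$, with $M\ge2C_0$, and let $A_0$ consist of the first $F_0$ columns of $A$. For a large absolute constant $C_0$, the smallest singular value of $A_0^T$ is at least $\sqrt P$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1).

A coefficient of level $j$ of a function $x$ is at most $4\cdot2^{j/2}\|x\|_\infty$ in absolute value. So the first $F_0$ coefficients of $\Pi(f-g)$ have Euclidean norm at most $CF_0\varepsilon\le C$. It follows that $\|A_0^T\beta\|_2\le C$, and hence $\|\beta\|_2^2\le C/P$.

Conditionally on $A$, the coefficients of $g/\|\beta\|_2$ with index $i>F$ satisfy the assumption of Lemma 11, by Hoeffding's inequality. On the events above, (11) gives

$$\mathbb E\big([g-\Pi g]_\varepsilon^2\,\big|\,A\big)\le C\omega_M^2.$$

Since $|f-\Pi f|\to0$, Markov's inequality shows that $[(f-g)-\Pi(f-g)]_\varepsilon<\sqrt{\omega_M}$ with probability at least $1-C\omega_M-o(1)$. In that case $f-g=x+h$, with $\|x\|_\infty\le(1+\sqrt{\omega_M})\varepsilon$ and $|h|\le\sqrt{\omega_M}$. Therefore

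$$e_P(f)\le(1+\sqrt{\omega_M})\frac bP+\sqrt{\omega_M}\,R_P.\tag{13}$$

It remains to bound $R_P$ for sign features. We repeat Appendix A.2 with $c=1$, taking for $\|\cdot\|_{(n)}$ the maximum over the dyadic grid of mesh $2^{-n}$. We replace Gordon's theorem by its subgaussian version (Vershynin, 2018, Theorem 9.4.7). It states that if $P\ge Cw(\Omega)^2$, then the kernel of a sign matrix with $P$ rows misses $\Omega$ with probability at least $1-2e^{-P/C}$.

By (10), $w(\Omega)^2\le2\mathcal D(r)\le C/r$, uniformly in $n$. So $R_P\le C/P$ with probability tending to one. Insert this in (13), and let first $P\to\infty$, then $M\to\infty$, and finally $b\downarrow\kappa$. ■
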